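# Separation Logic with Unsorted Set Data: Two Undecidable List Predicates and a Dichotomy for Duplicate-Free Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chen and Wu decide satisfiability for a separation logic whose list predicates carry finite sets of integers. An unfolding changes these sets only at their extremes, so the recorded fields are sorted. We study what happens when unsorted fields are admitted. We give two fixed predicates, each with one conjunctive inductive rule, for which satisfiability is undecidable. One has a single set parameter. The other has two and needs no arithmetic. We then classify the predicates with sorted fields, duplicate-free unsorted fields, and difference bounds between the values of a cell. A decidable graph condition singles out the *torn* predicates. Without them, satisfiability is decidable. Any one of them, together with a suitable predicate of the original logic, makes it undecidable.

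## 1 Introduction

Separation logic with inductive definitions (SLID) describes linked data structures by recursive rules. To express functional correctness, the rules must also describe the data. The standard example is a sorting routine, whose output should be sorted and should hold the same values as its input.

Motivated by this example, Gao, Chen and Wu [6] added *difference-bound set constraints* (DBS) to the linearly compositional predicates of [7]. They decide satisfiability by expressing the transitive closure of the data constraint of a rule in a decidable logic, RQSPA. Their procedure has two restrictions. Distinct set parameters may not interact (their condition C3), and an unfolding may add or remove only the least and greatest elements of a set. The second restriction covers the output of a sorting routine but not its input, which calls for the equation $S=S'\cup\{x\}$ with $x$ arbitrary. We ask how far decidability extends in this direction.

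*Main contributions.* Our *first* contribution is a pair of fixed predicates with undecidable satisfiability (Theorem 1). The predicate $\mathit{peel}$ has one set parameter, and differs from a predicate of [6] by removing one arbitrary element per step. The predicate $\mathit{nest}$ describes nested intervals with a point in each. It is undecidable over every infinite linear order, with no arithmetic in the rule or in the formula. It follows that some DBS relation on pairs of sets has a transitive closure that fits in no decidable logic of the kind needed in [6] (Corollary 1).

Our *second* contribution is an exact boundary (Theorem 2) within a class called UDBS. This class adds duplicate-free unsorted parameters, whose extrema the rule does not mention, and difference bounds between the values of one cell. Informally, a predicate is *torn* if a chain of unsorted fields can be constrained at one end by an increasing field and at the other by a decreasing one. The predicates that are not torn form the unique largest subclass of UDBS that contains those of [6] and has decidable satisfiability.

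The lower bounds share one mechanism. Unsorted values compete for the early cells of a list, and this competition compares two distant parts of a set, one read upwards and one downwards. When a predicate is not torn, its unsorted fields can instead be sorted on boundedly many segments.

*Related work.* The closest work is [6]. Undecidability is known for SLID with unrestricted Presburger constraints [13], for an $\exists^*\forall^*$ fragment of separation logic with linear arithmetic [11], and for *entailment* with order constraints when the rules are part of the input [4]. The array property fragment with a permutation predicate is undecidable for a suitable element theory [1, Ch. 11]. Theorem 1 concerns satisfiability of quantifier-free formulae over one fixed rule. It contrasts with decidable logics that combine content sets and ordering, such as [10, 12].

We use several known ideas. Obtaining multiplication from word equations and letter counting goes back to Büchi and Senger [2]. The analysis of iterated difference bounds by cycles follows Comon and Jurski [3]. The fact that sorting preserves pointwise inequalities is classical (see Gale and Karp [5]), as is earliest-deadline scheduling.

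## 2 Logics for sets

Set variables range over finite subsets of $\mathbb Z$. We write $[n]=\{1,\dots,n\}$, and $\uplus$ for disjoint union.

As in [6], PS is the quantifier-free logic with set terms built from variables, $\emptyset$, singletons, $\cup,\cap,\setminus$, and integer terms built from variables, constants, $\min,\max,+,-$. Its atoms compare sets or integers. An atom that takes an extremum of the empty set is false. The fragment $\mathrm{PS}_<$ has no integer constants, $+$ or $-$.

**Definition 1 (UDBS).** A UDBS formula $\varphi(\vec S,\vec S')$ is a conjunction of the following atoms, with the integer variables $x_i$ existentially quantified.

- **U1.** Each parameter $i$ has exactly one set equation.
  - A *sorted* parameter has $S_i^{\rm out}=S_i^{\rm in}\cup T_i$. Here the *outer* and *inner* variables $S_i^{\rm out},S_i^{\rm in}$ are $S_i,S_i'$ in either order, and $T_i\subseteq\{\min S_i^{\rm out},\max S_i^{\rm out}\}$.
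  - An *unsorted* parameter has $S_i=S_i'\uplus\{x_i\}$.
- **U2.** There may be bounds $u\le v+c$, with $c\in\mathbb Z$, among the four extrema of $S_i,S_i'$, for each sorted $i$.
- **U3.** There may be bounds $u\le v+c$ among the *cell values*. These are the $x_i$, and the terms $\min S_j^{\rm out},\max S_j^{\rm out}$ for sorted $j$.

The formula is *independent* if it has only sorted parameters and only bounds of kind U2.

Up to redundant terms, the independent formulae are those whose closures are treated in [6, Section 5 and Appendix C]. We assume that some extremum of each sorted parameter occurs in $\varphi$. Otherwise that parameter is merely passed on unchanged and can be omitted.

A *run* of length $n\ge0$ is a sequence $\vec S^0,\dots,\vec S^n$ with $\varphi(\vec S^{t-1},\vec S^t)$ for all $t\in[n]$. The relation $\mathrm{TC}[\varphi]$ consists of the pairs of endpoints of runs.

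## 3 Linearly compositional SLID with unsorted fields

A linearly compositional predicate has the two rules

$$
\begin{aligned}
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=E=F\wedge\vec\alpha=\vec\beta\wedge\mathtt{emp},\\
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=\exists\vec X,\vec S',\vec x.\ \varphi_P\wedge E\mapsto(\rho)*P(Y,\vec\gamma;F,\vec\beta;\vec\xi).
\end{aligned}
$$

The set components of $\vec\alpha$ and $\vec\gamma$ are $\vec S$ and $\vec S'$, and $\varphi_P$ is a formula over $\vec S,\vec S',\vec x$. Data fields hold integer terms occurring in $\varphi_P$. We keep the shape conditions of [6]. In particular, $F,\vec\beta$ occur in the second body only as displayed, $Y\in\vec X$, and the locations in $Y,\vec\gamma$ are distinct members of $\{E\}\cup\vec X$. A predicate inherits the adjectives of its formula $\varphi_P$.

For a finite set $\mathcal P$ of predicates, a formula of $\mathrm{SLID}[\mathcal P]$ has the form $\Pi\wedge\Delta\wedge\Sigma$. Here $\Pi$ is a conjunction of equalities and disequalities of locations, $\Delta$ is in PS, and $\Sigma$ is a separating conjunction of points-to and predicate atoms. The semantics is the usual one, with infinitely many locations. Different predicates may have different fields.

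**Example 1.** The data constraint $S=S'\uplus\{x\}$ gives a duplicate-free list with its set of values. The singly linked predicates $\mathit{peel}$ and $\mathit{nest}$ have the data constraints

$$
\begin{aligned}
\varphi_{\it peel}:\quad&S=S'\cup\{\min S,\max S,x\}\ \wedge\ \min S'=\min S+2\ \wedge\ \max S'=\max S-2,\\[2pt]
\varphi_{\it nest}:\quad&S=S'\cup\{\min S,\max S\}\ \wedge\ \min S<\min S'\ \wedge\ \max S'<\max S\\
&\wedge\ U=U'\cup\{x\}\ \wedge\ \min S\le x\le\max S .
\end{aligned}
$$

With $U=U'\uplus\{x\}$, the second is in UDBS. The first is not.

A *closure formula* over $\mathcal P$ is a conjunction of a PS formula and atoms $\mathrm{TC}[\varphi_P](\vec S;\vec T)$ with $P\in\mathcal P$. A relation is *definable* if it is a projection of the solution set of a closure formula. The next lemma is essentially the abstraction of [6, 7]; see Appendix A.

**Lemma 1.** *Satisfiability of $\mathrm{SLID}[\mathcal P]$ and of closure formulae over $\mathcal P$ are effectively reducible to each other. The reduction from closure formulae leaves the PS part unchanged.*

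## 4 Satisfiability of SLID[*peel*] and SLID[*nest*]

**Theorem 1.** *Satisfiability is undecidable for $\mathrm{SLID}[\mathit{peel}]$ and for $\mathrm{SLID}[\mathit{nest}]$. For $\mathit{nest}$ this holds with data formulae in $\mathrm{PS}_<$, over any infinite linear order, and with either $\cup$ or $\uplus$ in the equation for $U$.*

Fix a family of *rulers*: either all nonempty finite sets, or all nonempty finite arithmetic progressions with one fixed difference. For a ruler $L$ and $X\subseteq L$, let $w(L,X)\in\{0,1\}^{|L|}$ be the characteristic word of $X$, read upwards along $L$. Consider two relations:

- $\mathrm{Eq}(L,X,\tilde L,\tilde X)$: the sets $L\supseteq X$ and $\tilde L\supseteq\tilde X$ are rulers, and $w(L,X)=w(\tilde L,\tilde X)$.
- $\mathrm{Count}(L,X,H)$: the sets $L\supseteq X$ and $H$ are rulers, and $|X|=|H|$.

**Lemma 2.** *If Eq and Count are definable, then satisfiability of closure formulae is undecidable. Beyond these two relations, the reduction uses only $\mathrm{PS}_<$.*

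*Proof.* Solvability of systems of equations $a=1$, $a+b=c$, $ab=c$ in positive integers is undecidable [8]. Represent a number by a ruler of that size. The atom $\mathrm{Eq}(L,\emptyset,\tilde L,\emptyset)$ says that $L,\tilde L$ are rulers of equal size, and $\min L=\max L$ says $|L|=1$. Write $L=L_1\cdot L_2$ for $L=L_1\cup L_2\wedge\max L_1<\min L_2$. Segments of rulers are rulers, so this gives addition.

To express $|H_3|=|H_1||H_2|$, ask for $X\subseteq L=L_1\cdot L_2=\tilde L_2\cdot\tilde L_1$ such that

$$
\begin{gathered}
\mathrm{Eq}(L_i,X\cap L_i,\tilde L_i,X\cap\tilde L_i)\quad(i=1,2),\qquad X\cap L_1=\{\min L_1\},\\
|L_1|=|H_1|,\qquad \mathrm{Count}(L_2,X\cap L_2,H_2),\qquad |L_2|=|H_3|.
\end{gathered}
$$

The word on $L_1$ is $u=10^{|H_1|-1}$, and it commutes with the word $v$ on $L_2$. Commuting words are powers of a common word, and $u$ has a single 1. Hence $v=u^{|H_2|}$, which gives the product. Conversely, a ruler carrying $u^{|H_2|+1}$ satisfies the conditions. ∎

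*Proof of Theorem 1.* For sets $L=\{l_1<\dots<l_n\}$ and $R=\{r_1>\dots>r_n\}$, and subsets $X\subseteq L$, $Y\subseteq R$, put $A=\{t:l_t\in X\}$ and $B=\{t:r_t\in Y\}$. In each case we define a relation $\mathrm{Fit}(L,X,R,Y)$ with two properties. First, it implies that $L\supseteq X$ and $R\supseteq Y$ are rulers of the same size $n$, and that

$$|A\cap[j]|+|B\cap[j]|\le j\qquad\text{for all }j\in[n].\tag{1}$$

Second, it holds for such rulers if $B=[n]\setminus A$ and $R$ lies far enough above $L$. We then put

$$\mathrm{Mirror}(L,X,R,Y):=\mathrm{Fit}(L,X,R,R\setminus Y)\wedge\mathrm{Fit}(L,L\setminus X,R,Y).$$

By (1), Mirror forces $|A\cap[j]|=|B\cap[j]|$ for all $j$, that is, $A=B$. Conversely, it holds if $A=B$ and $R$ is far above $L$. Therefore

$$\mathrm{Eq}(L,X,\tilde L,\tilde X)\iff\exists R,Y.\ \mathrm{Mirror}(L,X,R,Y)\wedge\mathrm{Mirror}(\tilde L,\tilde X,R,Y).\tag{2}$$

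By Lemmas 1 and 2, it remains to define Fit and Count.

**Case I: *nest*.** All nonempty sets are rulers. Let Fit say that $X\subseteq L$, $Y\subseteq R$, and for some $m$ with $\max L<m<\min R$,

$$\mathrm{TC}[\varphi_{\it nest}](L\cup\{m\}\cup R,\ X\cup Y;\ \{m\},\ \emptyset).$$

Each step deletes exactly the two extreme elements of $S$. So $|L|=|R|=n$ is the length of the run, and step $t$ chooses $x\in[l_t,r_t]$. Every element of $X\cup Y$ must be chosen, and $l_j,r_j$ can be chosen only in the first $j$ steps. This gives (1). If $B=[n]\setminus A$, choose $l_t$ at step $t\in A$ and $r_t$ otherwise. No value is chosen twice.

Count is $X\subseteq L\wedge\mathrm{Eq}(X,\emptyset,H,\emptyset)$. All these formulae depend only on the relative order of finitely many values, so any infinite linear order can replace $\mathbb Z$.

**Case II: *peel*.** The rulers are the progressions of difference 2. They are definable: $L$ is a ruler iff there are pairs $(S,T)$ and $(\tilde S,\tilde T)$ in $\mathrm{TC}[\varphi_{\it peel}]$ with

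$$S\cap\tilde S=\emptyset,\quad\min\tilde S=\min S+1,\quad\min\tilde T=\min T+1,\quad L=\{y\in S:y\le\min T\}.$$

Indeed, let $a=\min S$ and $\min T=a+2n$. Then $S$ contains $a,a+2,\dots,a+2n$, and $\tilde S$ contains the integers between them. For the converse take $S=\{a,a+2,\dots,a+4n\}$, $T=\{a+2n\}$, and their translates by 1.

For a ruler $L$, let $\hat L$ be the ruler from $\min L-1$ to $\max L+1$. Let Fit say that $L\supseteq X$ and $R\supseteq Y$ are rulers of equal span, that $\max\hat L<\min\hat R$, and that

$$\mathrm{TC}[\varphi_{\it peel}](\hat L\cup\hat R\cup X\cup Y;\ \{\max\hat L,\min\hat R\}).$$

Such a run has length $n=|L|$. Step $t$ moves the extrema from $l_t-1,\ r_t+1$ to $l_t+1,\ r_t-1$. An element $l_j$ or $r_j$ of $X\cup Y$ is never an extremum and is gone after step $j$. So it is chosen as $x$ in the first $j$ steps, which gives (1).

Conversely, assume (1). Delete the elements of $X\cup Y$ in order of index, one per step, and take $x=\min S$ once they are exhausted. By (1), those of index at most $j$ are gone after step $j$, so this yields a run. Thus the closure atom is equivalent to (1).

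Finally, for $0\le k\le n$ let $R_k=\{y\in R:y\le\max R-2k\}$. Its index set is $\{k+1,\dots,n\}$, so (1) with $Y=R_k$ says $|X|\le k$. Hence $|X|=k$ is expressed by

$$\exists R.\ \mathrm{Fit}(L,X,R,R_k)\wedge\mathrm{Fit}(L,L\setminus X,R,R_{n-k}).$$

The size of a ruler is determined linearly by its extrema, so Count is definable. ∎

**Corollary 1.** *There is a DBS relation on pairs of sets whose transitive closure is not definable in any logic that has decidable satisfiability, effectively contains PS, and is effectively closed under conjunction and renaming.*

*Proof.* In $\varphi_{\it peel}$, replace $x$ by $\min Z$ for a second set parameter $Z$, and leave $Z'$ unconstrained. This is a DBS formula in the sense of [6, Definition 1]. Its closure projects onto $\mathrm{TC}[\varphi_{\it peel}]$. ∎

So condition C3 cannot be dropped from the closure construction of [6], even for two parameters.

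## 5 Transitive closure of UDBS relations

Fix a UDBS formula $\varphi$. We record a run as a table with one row per step.

Each unsorted parameter gives an *unsorted column* $x_i$. Each sorted parameter gives four *sorted columns* $\min S,\min S',\max S,\max S'$. If $S^{\rm out}=S$, the two minima are *ascending* and the two maxima *descending*. If $S^{\rm out}=S'$, it is the reverse.

A *constraint* has the form $u(t)\le v(t+e)+c$, and is required whenever both rows exist. We call $c$ its *weight* and $e$ its *shift*. The constraints of $\varphi$ are:

1. the bounds U2 and U3, with shift 0;
2. $\min S^{\rm out}\le\min S^{\rm in}\le\max S^{\rm in}\le\max S^{\rm out}$, with shift 0, where an outer extremum not listed in $T$ must equal the corresponding inner one;
3. the *links* $\min S'(t)=\min S(t+1)$ and $\max S'(t)=\max S(t+1)$;
4. $u(t)\le u(t+1)$ for ascending $u$, and $u(t)\le u(t-1)$ for descending $u$.

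A *table* of height $n\ge1$ assigns to each column a map $[n]\to\mathbb Z$, so that all constraints hold and each unsorted column is injective. The *content* $\langle u\rangle$ of a column is its set of entries.

**Lemma 3.** *Let $n\ge1$, and let $\vec S^0,\vec S^n$ have nonempty sorted components. They are joined by a run of length $n$ iff some table of height $n$ satisfies the following.*

- *For each unsorted parameter, $S^0=S^n\uplus\langle x\rangle$.*
- *For each sorted parameter, the unprimed entries of row 1 are the extrema of $S^0$, and the primed entries of row $n$ are those of $S^n$. The outer one of $S^0,S^n$ is the union of the inner one, $\langle\min S^{\rm out}\rangle$ and $\langle\max S^{\rm out}\rangle$.*

*Every table satisfies these conditions for some endpoints.*

Lemmas 3 and 4 are proved in Appendix B.

*Blocks and speeds.* Draw an arc $u\to v$ for each constraint. The strongly connected components are called *blocks*. A block is *sorted* if it contains a sorted column. Columns outside the sorted blocks are *loose*.

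An integer $s$ is a *speed* of a block if there are integer *offsets* $o_u$ such that the functions $u(t)=o_u+st$ on $\mathbb Z$ satisfy the constraints inside the block. A sorted block is *rising* if it has a positive speed, *falling* if it has a negative speed, and *stationary* if its only speed is 0. The sorted columns of a rising block are ascending, and those of a falling block are descending.

We call $\varphi$ *short* if some block has no speed, or some stationary block contains an unsorted column. Let $N$ be the number of columns and let $W=N(1+\max|c|)$, the maximum being over all constraints. A simple path has fewer than $N$ arcs, and weight at most $W$ in absolute value.

**Lemma 4.** *The speeds of a block form a computable interval of integers. If $\varphi$ is short, its tables have computably bounded height. A sorted column of a stationary block changes value at most $6N+2W$ times in any table.*

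An *arrangement* is a linear order $\prec$ on the sorted blocks that extends reachability. We add a least element $\bot$ and a greatest element $\top$, neither rising nor falling. For a column $u$, let $\mathrm{lo}(u)$ be the greatest sorted block that reaches $u$, or $\bot$ if there is none. Let $\mathrm{hi}(u)$ be the least sorted block reachable from $u$, or $\top$ if there is none. If $u$ lies in a sorted block, both equal that block. If $u$ is loose, then $\mathrm{lo}(u)\prec\mathrm{hi}(u)$.

An arc $x\to y$ between loose columns is *active* if $\mathrm{lo}(y)\prec\mathrm{hi}(x)$. Intuitively, no sorted block stands between $x$ and $y$.

**Definition 2 (Torn formulae).** The formula $\varphi$ is *torn* if it is not short and, for some arrangement, there are loose columns $x_1,\dots,x_h$, with $h\ge1$, such that:

- consecutive ones are joined by an active arc, in either direction;
- $\mathrm{lo}(x_1)$ or $\mathrm{hi}(x_1)$ is rising;
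- $\mathrm{lo}(x_h)$ or $\mathrm{hi}(x_h)$ is falling.

This condition is decidable by Lemma 4. Independent formulae have no loose columns, so they are not torn.

**Example 2.** Let $l,\tilde l$ be the minima of two parameters with equation $S=S'\cup\{\min S\}$. Let $r$ be the maximum of one with equation $S=S'\cup\{\max S\}$. Let $x,y$ be unsorted.

| Bounds | Torn? | Reason |
|---|---|---|
| $l\le x\le r$ | yes | $\mathrm{lo}(x)$ rises and $\mathrm{hi}(x)$ falls |
| $l\le x\le\tilde l$ | no | both rise |
| $l\le x,\ r\le x$ | no | only one of $l,r$ gives $\mathrm{lo}(x)$, and $\mathrm{hi}(x)=\top$ |
| $l\le x,\ r\le y,\ x\le y$ | yes | arrange $l$ below $r$ |
| $l\le x,\ r\le y,\ x\le y,\ r\le l$ | no | $l$ gives both $\mathrm{lo}(x)$ and $\mathrm{lo}(y)$ |

**Theorem 2.**

1. *Satisfiability of $\mathrm{SLID}[\mathcal P]$ is decidable, uniformly in $\mathcal P$, for finite sets $\mathcal P$ of UDBS predicates that are not torn.*
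2. *For every torn UDBS predicate $P$ there is an independent predicate $Q$ such that satisfiability of $\mathrm{SLID}[P,Q]$ is undecidable.*

## 6 Satisfiability without torn predicates

Let $\varphi$ not be torn. We prove Theorem 2(1) in three steps.

- **Step I.** Rearrange each table into boundedly many pieces with monotone columns.
- **Step II.** Recognise the contents of such a piece by a vector addition system with states (VASS).
- **Step III.** Assemble $\mathrm{TC}[\varphi]$ from the pieces.

### Step I

**Lemma 5.** *The rows of any table can be cut into a computably bounded number of intervals with the following property. The entries of each unsorted column can be permuted within the intervals so that the result is a table whose columns are all monotone on each interval.*

*Proof.* If $\varphi$ is short, use single rows. Otherwise let $M=3WN$.

First cut the rows so that the sorted columns of stationary blocks are constant on each interval. Now $f-g$ is monotone on each interval whenever $f,g$ are sorted columns of opposite directions, or are sorted and $g$ is in a stationary block. Cut further so that each such difference is constant, or at least $M$ throughout, or at most $-M$ throughout. By Lemma 4, the number of cuts is bounded. Fix a resulting interval $I$.

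The *range* of a sorted column is the convex hull of its entries on $I$. Join two sorted columns if their ranges are within distance $3W$, and call the connected components *bands*. The convex hulls $[\mathrm{bot}\,\beta,\mathrm{top}\,\beta]$ of distinct bands $\beta$ are more than $3W$ apart. So the bands are linearly ordered. A band is *frozen* if all its columns are constant on $I$.

**Claim.** *In a band that is not frozen, either all columns belong to rising blocks or all belong to falling blocks.*

Otherwise the band contains a nonconstant column $f$, and a column $g$ that has the opposite direction or lies in a stationary block. Choose such a pair joined by a shortest chain. The interior columns of the chain are constant, since a nonconstant one would form a closer pair with $f$ or with $g$. So the ranges of $f$ and $g$ are at distance less than $M$. But $f-g$ is not constant, so $|f-g|\ge M$ on $I$, with a fixed sign. As $g$ is constant or moves against $f$, the distance between the ranges is attained in the first or last row. It is therefore at least $M$. This proves the claim.

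Next, make single-row intervals of the first and last $N$ rows of $I$. Do the same for every row with an unsorted entry within $2W$ of the hull of a frozen band. These hulls have length at most $M$ and unsorted columns are injective, so there are boundedly many such rows.

Let $J$ be one of the remaining nonempty intervals. A simple path followed forwards or backwards from a row of $J$ stays in $I$. Hence, if a sorted column $f$ reaches a sorted column $g$, some entry of $f$ on $I$ is at most an entry of $g$ on $I$ plus $W$. The band of $f$ is then not above that of $g$. So the sorted columns of a block lie in one band, and we can choose an arrangement that refines the order of the bands. Treat $\bot,\top$ as bands at $-\infty,+\infty$. For every column $u$ and every $t\in J$,

$$\mathrm{bot}(\text{band of }\mathrm{lo}(u))-W\ \le\ u(t)\ \le\ \mathrm{top}(\text{band of }\mathrm{hi}(u))+W.\tag{3}$$

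We give each unsorted column a direction. In a rising or falling block, it takes the direction of the block. A loose column is ascending if active arcs connect it to a column, possibly itself, whose lo or hi is rising. Otherwise it is descending. Since $\varphi$ is not torn, every column with a rising lo or hi is ascending, and every column with a falling lo or hi is descending.

Sort each unsorted column on $J$ in its direction. The only constraints affected are $u(t)\le v(t)+c$ with $u$ or $v$ unsorted. Such a constraint survives if $u$ and $v$ have the same direction, because the $k$-th smallest entry of $u$ is at most the $k$-th smallest entry of $v$ plus $c$. It also survives if it is *slack*, meaning that $u(t)\le v(t')+c$ for all $t,t'\in J$. Let $\beta$ and $\beta'$ be the bands of $\mathrm{hi}(u)$ and $\mathrm{lo}(v)$.

- If $\beta<\beta'$, the constraint is slack by (3), since the hulls are more than $3W$ apart.
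- If $\beta=\beta'$ is not frozen, then $u$ and $v$ have the same direction by the claim.
- Suppose $\beta=\beta'$ is frozen. If $u$ is unsorted, (3) and the choice of $J$ give $u(t)<\mathrm{bot}\,\beta-2W\le v(t')-W$. So the constraint is slack. The case of unsorted $v$ is symmetric.
- If $\beta>\beta'$, then $\mathrm{lo}(v)\prec\mathrm{hi}(u)$. This is impossible for an arc with an end in a sorted block. So the arc is active, and its ends have the same direction. ∎

### Step II

We code a tuple of integers and sets by a word indexed by any interval of $\mathbb Z$ that contains 0 and all the data. The letter at $p$ records whether $p=0$, and which components equal or contain $p$. A *VASS relation* is a relation whose set of all codes is accepted by a labelled VASS. Silent transitions are allowed, and acceptance is by final state with all counters zero. Emptiness of such a language is a reachability problem, hence decidable [9].

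Product constructions show that these languages are effectively closed under union, intersection and rational transductions. So VASS relations are effectively closed under $\vee$, $\wedge$ and $\exists$.

Linear inequalities are VASS relations: accumulate the positive and negative contributions in two counters, and compare them at the end. Every PS formula also defines a VASS relation. To see this, split cases on which extrema are defined, and name all subterms. The result is a projection of a positive combination of linear inequalities and relations with regular sets of codes.

**Lemma 6.** *Fix a direction for each unsorted column. The tuples $(n,(\langle u\rangle)_u)$ arising from tables of height $n$ whose columns are monotone in their directions form a VASS relation, effectively.*

The construction is in Appendix C.

### Step III

The first and last rows of a monotone table are extrema of its contents. Several tables can be stacked exactly when the constraints across their boundaries hold and, for each unsorted column, their contents are disjoint. These are PS conditions. Lemma 5 preserves the sorted columns and all contents. So, by Lemmas 3, 5 and 6, the endpoints of runs of positive length with nonempty sorted components form a VASS relation.

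In any run, all tuples except the first and last have nonempty sorted components. Indeed, each such component is the outer set of an adjacent step, and an extremum of that parameter occurs in $\varphi$. We therefore compose the relation above with $\varphi$ on both sides, and add the runs of length at most two. This shows that $\mathrm{TC}[\varphi]$ is a VASS relation. Closure formulae thus define VASS relations, and Lemma 1 gives Theorem 2(1). ∎

## 7 Satisfiability with a torn predicate

We now prove Theorem 2(2). Fix an arrangement and columns $x_1,\dots,x_h$ as in Definition 2. Let $K^+\in\{\mathrm{lo}(x_1),\mathrm{hi}(x_1)\}$ be rising, and let $K^-\in\{\mathrm{lo}(x_h),\mathrm{hi}(x_h)\}$ be falling.

*A family of tables.* For each sorted block $K$, choose a speed $s_K$, nonzero unless $K$ is stationary, and offsets $o_u$. Write $s^\pm=s_{K^\pm}$. In $K^+$, keep the offsets of the sorted columns. Make the other offsets as small as the constraints of the block allow if $K^+=\mathrm{lo}(x_1)$, and as large as they allow otherwise. Treat $K^-$ and $x_h$ in the same way.

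For this construction only, regard $\bot,\top$ as columns of speed and offset 0, with $\bot\le x\le\top$ for all loose $x$. Given integer *base points* $z=(z_K)$, including $z_\bot$ and $z_\top$, put

$$\hat u(t)=z_K+o_u+s_Kt\qquad(u\in K).$$

For loose $x$, let $\lambda_x$ be the maximum of $o_u-w$ over walks of weight $w$ from some $u\in\mathrm{lo}(x)$ to $x$ whose other vertices are loose. Let $\eta_x$ be the minimum of $o_u+w$ over such walks from $x$ to some $u\in\mathrm{hi}(x)$. Such walks exist by the definition of lo and hi. The extrema are finite because loose columns lie on no negative cycle. Put

$$\mathrm{low}_x(t)=z_{\mathrm{lo}(x)}+\lambda_x+\sigma t,\qquad\mathrm{high}_x(t)=z_{\mathrm{hi}(x)}+\eta_x+\sigma't.$$

Here $\sigma=s_{\mathrm{lo}(x)}$ and $\sigma'=s_{\mathrm{hi}(x)}$, except that we replace $\sigma=0$ by $1$ and $\sigma'=0$ by $-1$.

Choose a constant $D\ge W$ such that, for all $n$ and $t\in[n]$, all these values are within $Dn$ of their base points. We call such a value *near* its base point. Call $z$ *$n$-spread* if $z_{K'}-z_K>3Dn$ whenever $K\prec K'$.

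For $n$-spread $z$ and $A\subseteq[n]$, define $T(z,A)$ as follows. Each column $u$ of a sorted block is $\hat u$. Each loose column $x$ takes the value $\mathrm{low}_x(t)$ for $t\in A$, and $\mathrm{high}_x(t)$ for $t\notin A$.

This is a table. Consider an arc $u\to v$ at a row in $A$. The two entries are near $z_{\mathrm{lo}(u)}$ and $z_{\mathrm{lo}(v)}$, and $\mathrm{lo}(u)\preceq\mathrm{lo}(v)$. If these blocks differ, the constraint holds because $z$ is spread. If they are equal, either both columns lie in that block or $v$ is loose. The constraint then holds by the choice of the offsets or of $\lambda_v$. Rows outside $A$ are dual. Unsorted columns are injective, since their slopes are nonzero and low and high values lie near different base points.

Let $p=\mathrm{low}_{x_1}$ if $K^+=\mathrm{lo}(x_1)$, and $p=\mathrm{high}_{x_1}$ otherwise. Define $q$ likewise from $x_h$ and $K^-$. Then $p$ has slope $s^+>0$ and $q$ has slope $s^-<0$.

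By the extremal choice of offsets, a walk attaining $\lambda_{x_1}$ (respectively $\eta_{x_1}$) extends to a *sorted* column $f^+\in K^+$ by arcs of shift 0 that hold with equality. Hence every table with $f^+=\hat f^+$ satisfies, in all rows,

$$x_1(t)\ge p(t)\ \text{ if }K^+=\mathrm{lo}(x_1),\qquad x_1(t)\le p(t)\ \text{ otherwise}.\tag{4}$$

The same holds for $x_h$, $q$ and a sorted column $f^-\in K^-$.

*The test.* For $A,B\subseteq[n]$, let $\mathrm{Test}(z,n,A,B)$ say that $z$ is $n$-spread, $|A|=|B|=k$, and some table of height $n$ has the following properties.

- **T1.** The columns $f^\pm$, and the columns linked to them, take their values $\hat u$.
- **T2.** Each of $x_1,\dots,x_h$ has $k$ entries near the base point of its lo, and $n-k$ near that of its hi.
- **T3.** The entries of $x_1$ near $z_{K^+}$ form $p(A)$ if $K^+=\mathrm{lo}(x_1)$, and $p([n]\setminus A)$ otherwise. The same holds for $x_h,K^-,q,B$.

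**Claim.** *$\mathrm{Test}(z,n,A,A)$ holds for every $n$-spread $z$. Moreover, $\mathrm{Test}(z,n,A,B)$ implies $|A\cap[j]|\le|B\cap[j]|$ for all $j\in[n]$.*

*Proof.* The table $T(z,A)$ gives the first statement. For the second, let $C_i$ be the set of rows where $x_i$ is near $z_{\mathrm{lo}(x_i)}$. For an active arc $x\to y$, no row has $x$ near $z_{\mathrm{hi}(x)}$ and $y$ near $z_{\mathrm{lo}(y)}$. So one of $C_i,C_{i+1}$ contains the other. Both have size $k$, so all the $C_i$ equal one set $C$.

Suppose $K^+=\mathrm{lo}(x_1)$. For $a\in A$, the value $p(a)$ occurs in a row $t\in C$, and $t\le a$ by (4). Thus $|A\cap[j]|\le|C\cap[j]|$.

Suppose $K^+=\mathrm{hi}(x_1)$. The rows $t\notin C$ hold distinct values $p(a)$ with $a\notin A$ and $a\le t$. Thus $|[j]\setminus C|\le|[j]\setminus A|$, which is the same inequality.

Since $q$ is decreasing, the same argument for $x_h$ gives $|C\cap[j]|\le|B\cap[j]|$. ∎

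*Definability.* Let $Q$ have three parameters with equation $S=S'\cup\{\min S\}$. Let $\min S'-\min S$ be, respectively, at least 1, equal to $s^+$, and equal to $|s^-|$. With singleton destinations, $\mathrm{TC}[\varphi_Q]$ says that the three sources have equal size and that the last two are progressions with these differences. So such progressions are definable. So is $|X|=k$: take $X$ plus one new element as the first source, and require the second to have span $s^+k$.

Represent $A$ by $X=p(A)\subseteq L=p([n])$, and $B$ by $Y=q(B)\subseteq R=q([n])$. To define Test, take a pair in $\mathrm{TC}[\varphi_P]$ with nonempty sorted components. By Lemma 3, each $\langle x_i\rangle$ is the difference of its two end sets, and its size is the height of the table. This expresses the height, T2 and T3.

For T1, let $\mu_0,\dots,\mu_n$ be the values of the relevant extremum along the run. They are monotone, and they are exactly the elements of $S^0\cup S^n$ between $\mu_0$ and $\mu_n$ inclusive. So T1 says that $\mu_0,\mu_n$ have their prescribed values and that these elements form a progression of difference $|s^\pm|$. This is definable too.

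Take the progressions of difference $s^+$ as rulers. Let $\mathrm{Mirror}(L,X,R,Y)$ say that, for some $z$ and $n$, these sets represent $A,B$ as above and

$$\mathrm{Test}(z,n,A,B)\wedge\mathrm{Test}(z,n,[n]\setminus A,[n]\setminus B).$$

By the claim, this forces $A=B$. Conversely, it holds for progressions $L,R$ of equal size and the right differences if $A=B$ and $R$ is far enough from $L$ on the side prescribed by $\prec$. Hence (2) defines Eq. Count is definable using $Q$. Lemmas 1 and 2 give Theorem 2(2). ∎

*Remark.* Both $P$ and $Q$ have runs of every length. Adding the three parameters of $Q$ to $P$ therefore gives a *single* predicate whose closure projects onto both closures. Satisfiability is undecidable for that predicate alone.

## 8 Conclusion

The decidability result of [6] does not survive the removal of one arbitrary element per step, even with a single set parameter. With two parameters, order comparisons alone suffice for undecidability. Within UDBS, the predicates that can be added to the logic of [6] are exactly those that are not torn.

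The dichotomy assumes that unsorted fields are duplicate-free, which Lemmas 4 and 5 use. A classification with repeated values remains open here, as does one in which bounds between parameters may mention inner extrema.

## A Details of Section 3

*Proof of Lemma 1.* Unfold a predicate atom $n$ times. Its data part is a run of length $n$.

For $n=0$, its location part equates sources and destinations. For $n\ge1$, the root is allocated. The base rule equates the destination locations with distinct variables of the last unfolding. Each of these is existential and unallocated, except that one may be the address of the last cell. That address is the root if $n=1$, and another allocated location if $n\ge2$. All other cells can be given fresh addresses.

So the location part amounts to equalities and allocation requirements that depend only on $\min(n,2)$. Guess this number for each atom, and check the resulting equalities and disequalities. What remains is a closure formula. It consists of $\Delta$, the definedness of the data terms in points-to atoms, and for each predicate atom one of equality, $\varphi_P$, or $\varphi_P\circ\mathrm{TC}[\varphi_P]\circ\varphi_P$.

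Conversely, given a closure formula, replace each closure atom by a predicate atom with distinct fresh location variables, and join these atoms by $*$. The location parts are then satisfiable for every choice of lengths. ∎

## B Details of Section 5

*Proof of Lemma 3.* In a run with the given endpoints, each sorted component contains its inner end set, so it is nonempty. The values of the terms at step $t$ form row $t$ of a table with the stated properties.

Conversely, given such a table, rebuild a sorted parameter from its inner end set by adding the two outer entries of each successive row. By constraints 2 and 3, the sets obtained have the extrema listed in the table. An outer extremum not listed in $T$ already belongs to the inner set, so the set equation holds. For an unsorted parameter put $S^{t-1}=S^t\uplus\{x(t)\}$.

For the last statement, let each inner end set consist of its prescribed extrema, and let each unsorted $S^n$ be empty. ∎

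*Proof of Lemma 4.* By the negative-cycle criterion for difference constraints, an integer $s$ is a speed iff $c+se\ge0$ for every simple cycle of the block, of total weight $c$ and total shift $e$. Let $\Gamma$ be the closed interval of real solutions.

The finite endpoints of $\Gamma$ are integers. If the block has sorted columns of both directions, then $\Gamma\subseteq\{0\}$. Otherwise, the only other column of the block adjacent to an inner extremum is the corresponding outer one. So a simple cycle through a link has length two. Every simple cycle then has shift $-1$, $0$ or $1$, which gives the assertion. In particular, a block has no speed iff $\Gamma=\emptyset$, and is stationary iff $\Gamma=\{0\}$.

Suppose $\Gamma=\emptyset$. Then some cycle has shift 0 and negative weight, or two cycles have $e_1>0>e_2$ and $c_1|e_2|+c_2e_1<0$. In the second case, take a closed walk meeting both cycles and repeat it $e_1|e_2|$ times. Cancel its shift by inserting copies of one cycle. Then repeatedly insert $|e_2|$ copies of the first cycle and $e_1$ of the second, until the weight is negative. In either case we obtain a closed walk of shift 0 and negative weight. If it has $\ell$ arcs, no table has height above $2\ell$.

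Suppose $\Gamma=\{0\}$. Then some simple cycle has weight 0 and negative shift. Let $f$ be an ascending column of the block, and let $n\ge6N$. Start at $f$ in row $n-2N$ and follow a simple path to the cycle. Go round it until, at the end of a turn, the row is at most $2N$. Return to $f$ by a simple path. The walk stays inside the table and gives

$$f(n-2N)\le f(3N)+2W.$$

Descending columns are symmetric. So each sorted column of the block varies by at most $2W$ on the rows $3N<t\le n-3N$, and changes value at most $6N+2W$ times.

If the block also contains an unsorted column $x$, follow simple paths between $x$ and a sorted column in both directions. They confine $x(t)$, for $4N<t\le n-4N$, to an interval of length $4W$. As $x$ is injective, $n\le8N+4W+1$. ∎

## C Details of Section 6

*Proof of Lemma 6.* A constraint between columns $u,v$ of opposite directions has shift 0. It holds iff $\max\langle u\rangle\le\min\langle v\rangle+c$. So the ascending and descending columns can be treated separately, with a common height $n$. Reversing the rows makes the descending group ascending. We may therefore assume that all columns are ascending.

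*The machine.* It reads the positions $p$ in increasing order, and continues silently for $W$ further positions. At position $p$ it may repeatedly append a value from $[p-W,p]$ to a column.

The finite control remembers the last $W+1$ letters, and which of these values each column has received. It checks that columns are nondecreasing, strictly increasing if unsorted, and have the given contents. Counters check that every column receives $n\ge1$ entries.

Consider a constraint $u(t)\le v(t+e)+c$. Let $a_1\le a_2\le\cdots$ and $b_1\le b_2\le\cdots$ be the entries on its two sides. If $e\ne0$, each list omits a first or last entry; the control guesses and verifies which entry is last. Both lists are sorted. So the constraint holds iff some bijection matches each $b$ with an $a\le b+c$. The machine builds such a bijection, using separate counters for each constraint.

- Appending $a$ puts a token on the counter indexed by $a\bmod(3W+1)$. At position $p$, a token on that counter is *read as* the integer with the same residue in $[p-3W,p]$.
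- A token read as $p-3W$ may be moved to a counter *old*. Tokens there are always read as the current $p-3W$.
- Appending $b$ opens a *debt*, which the control stores relative to $p$. At most $2N+1$ debts may be open. A debt must be paid while $p\le b+2W$, by consuming a token read as at most $b+c$.

At the end, no token or debt may remain. The reading of a token is exact when it is created and never decreases. Hence every accepting computation describes a table.

*Completeness.* Given a table, let $\kappa(u,t)$ be the maximum of $u(t)$ and, if $t\ge2N$, of all $w(t-N)$ such that $w$ reaches $u$. Following a simple path from $w$ to $u$ gives $w(t-N)\le u(t)+W$. So

$$u(t)\le\kappa(u,t)\le u(t)+W,$$

and $\kappa(u,t)$ is nondecreasing in $t$. Append $u(t)$ at position $\kappa(u,t)$, breaking ties by increasing $t$.

For an arc $u\to v$ and $t\ge2N$, we have $\kappa(u,t-N)\le\kappa(v,t)$. Thus, for every $t$, column $u$ has at least $t-2N$ entries when $v(t)$ is appended. Pay each debt $b_i$ with the token of $a_i$ as soon as both exist. Then at most $2N+1$ debts are open at any time. Also, $a_i$ is appended by position $a_i+W\le b_i+2W$, so payment is on time.

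Finally, move an unused token of value $a$ to *old* at position $a+3W$. It is then always read as $\max(a,p-3W)$. At the moment of payment this is at most $b_i+c$. Hence the machine accepts. ∎
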